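# A maximum principle for pointwise equality constraints without strict differentiability, and its converse

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum principle is proved for problems with pointwise equality constraints when differentiability and full rank are assumed only along the optimal process. The sets of controls cut out by the equalities must have the expected topological dimension or satisfy a convexity condition on their connected subsets. No such condition is needed for one equality and dynamics affine in the free control. When there are as many equalities as free controls, these are the weakest possible dilation-invariant conditions on the individual sets. In particular, the principle can fail for two equalities with locally Lipschitz, everywhere differentiable data. The method also determines which families of fixed point sets, containing the singletons, guarantee Peano's theorem for $x'=\varphi(t,x,x')$ with $\varphi$ bounded and continuous.

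*Keywords:* Maximum principle; Mixed constraints; Implicit differential equation; Topological degree; Selection theorem

## 1. Introduction

Halkin [13] showed that the multiplier rule for finitely many equalities needs only continuity near the minimum point and differentiability at that point. McAsey and Mou [17] proved a maximum principle for strictly differentiable data and asked for minimal conditions, noting that less is needed in the absence of pointwise constraints. Pointwise inequalities can also be treated without strictness [20]. Pointwise equalities, which appear in [17, Corollary 4], are harder. They have infinite codimension, so Halkin's use of Brouwer's theorem does not extend to them, and Lyusternik's theorem is unavailable without strictness.

We show that, for equalities of integral type, the answer depends on the topology of the sets of controls that satisfy them. Theorem 2 is the maximum principle and Theorem 5 is its converse.

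The main difficulty is to produce admissible trajectories. A degree argument solves the constraint at each time and state, but the solution set need not be convex or depend lower semicontinuously on the state. Thus let $(\mathcal W,d)$ be a compact metric space, and let an equation $g_w(t,y)=0$ and a velocity $f_w(t,y)$ be given for $w\in\mathcal W$ and $t\in[a,b]$.

**Problem.** Among the functions

$$v(t)=f_w(t,y(t)),\qquad y(\cdot)\text{ measurable},\quad g_w(t,y(t))=0\ \text{ a.e.},\tag{1}$$

select a nonempty convex set $\Gamma(w)$ so that $\Gamma$ has closed graph.

Throughout, $m\ge k\ge1$ and $B$ is the open unit ball. We write $\operatorname{co}$ for the convex hull and $\dim$ for topological dimension. A continuum is a nonempty compact connected set.

**Definition 1.** (a) Let $N\subset\mathbb R^m$ be bounded and open. A continuous map $g:\overline N\to\mathbb R^k$ is *essential on $N$* if there is a continuous $\pi:\overline N\to\mathbb R^{m-k}$ such that $(g,\pi)$ has no zero on $\partial N$ and has nonzero Brouwer degree on $N$. A point is an *essential zero* of $g$ if each of its neighborhoods contains an open set on which $g$ is essential.

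(b) A pair $(g,f)\in\mathcal C=C(\overline B;\mathbb R^k\times\mathbb R^n)$, where $B\subset\mathbb R^m$, is *resolvable* if $g$ is essential on some open subset of $B$ and $Z=g^{-1}(0)$ satisfies at least one of the conditions

$$\dim Z\le m-k,\tag{2}$$

$$\operatorname{co}f(K)\subset f(Z)\quad\text{for every continuum }K\subset Z.\tag{3}$$

Being essential on $N$ is preserved by uniformly small changes of $g$. A zero at which $g$ is differentiable with rank $k$ is essential. If $k=1$, then $g$ takes both signs in every neighborhood of an essential zero.

**Theorem 1** *(Selection theorem). For each $w\in\mathcal W$, let $t\mapsto(g_w(t,\cdot),f_w(t,\cdot))$ be a measurable map from $[a,b]$ to $\mathcal C$ whose values are resolvable a.e. Suppose that this map depends continuously on $w$ for convergence in measure, and that $|f_w(t,y)|\le\beta(t)$ with $\beta\in L^1$. Then there are nonempty convex sets $\Gamma(w)\subset L^1([a,b];\mathbb R^n)$, consisting of functions of the form* (1)*, such that*

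$$w_i\to w,\quad v_i\in\Gamma(w_i),\quad v_i\to v\text{ weakly}\quad\Longrightarrow\quad v\in\Gamma(w).\tag{4}$$

The proof is given in Section 3. We will combine this result with the Kakutani–Fan theorem [8]: a multivalued self-map of a nonempty compact convex subset of a Banach space has a fixed point if it has closed graph and nonempty convex values.

## 2. A maximum principle

Let $\mathbb U$ be a complete separable metric space and let $U(t)\subset\mathbb U$. Let $f$, $g$ and $L^0,\dots,L^M$ be defined on $[a,b]\times\mathbb R^n\times\mathbb R^m\times\mathbb U$, with values in $\mathbb R^n$, $\mathbb R^k$ and $\mathbb R$, respectively. A *process* $w=(x,y,u)$ consists of an absolutely continuous state $x$, a measurable free control $y(t)\in\mathbb R^m$ and a measurable control $u(t)\in U(t)$, such that

$$x'(t)=f(t,x(t),y(t),u(t))\quad\text{a.e.}$$

and each $L^i$ is integrable along $w$. Following [17], put

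$$J^i(w;t)=\int_t^bL^i(r,x(r),y(r),u(r))\,dr+h^i(x(a),t,x(t),x(b)).$$

The arguments of the real function $h^i$ are denoted by $(\zeta,t,x_t,x_b)$. Given closed sets $T_i\subset[a,b]$ and a map $e(\zeta,x_b)$ with values in $\mathbb R^q$, we impose

$$J^i(w;t)\le0\quad(t\in T_i,\ 1\le i\le M),\qquad e(x(a),x(b))=0,\tag{5}$$

$$\int_t^bg(r,x(r),y(r),u(r))\,dr=0\quad(a\le t\le b).\tag{6}$$

The choices $T_i=\{a\}$ and $T_i=[a,b]$ give isoperimetric and pointwise inequalities. Isoperimetric equalities can be included in $e$ by enlarging the state. Constraint (6) says that $g=0$ a.e. along the process. It covers mixed equality constraints, differential-algebraic systems and, when $f=y$, the side conditions of the Lagrange problem.

**Optimal control problem.** Minimize $J^0(w;a)$ over the processes satisfying (5) and (6).

Let $w_0=(x_0,y_0,u_0)$ be optimal among such processes with $x$ uniformly close to $x_0$. The notation $[t]$ indicates evaluation along $w_0$. Gradients and multipliers are row vectors.

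**Assumptions.**

**(H1)** The graph of $U$ is Lebesgue $\times$ Borel measurable. The maps $f$, $g$, $L^i$ are measurable in $t$ and continuous in $(x,y,u)$, and $e$ is continuous.

**(H2)** (Differentiability along $w_0$.) For $\phi=f,L^i,g$, for a.e. $t$ and for $|\xi|+|\eta|\le\delta$,

$$\big|\phi(t,x_0(t)+\xi,y_0(t)+\eta,u_0(t))-\phi[t]-\phi_x[t]\xi-\phi_y[t]\eta\big|\le\delta\,\omega_\phi(t,\delta).$$

For $\phi=f,L^i$, the derivatives are integrable and $\|\omega_\phi(\cdot,\delta)\|_{L^1}\to0$ as $\delta\to0$. For $\phi=g$, they are bounded and $\|\omega_g(\cdot,\delta)\|_{L^\infty}\to0$.

The map $e$ is differentiable at $(x_0(a),x_0(b))$. Each $h^i$ is differentiable in $(\zeta,x_t,x_b)$ at $(x_0(a),x_0(t),x_0(b))$, uniformly in $t$, and its value and gradient there are continuous in $t$.

**(H3)** (Rank along $w_0$.) The matrix $g_y[t]$ has a bounded measurable right inverse $R(t)$.

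**(H4)** (The zero sets.) There are $\delta_0>0$ and $\rho\in(0,\infty]$ with the following property. For a.e. $t$, all $|x-x_0(t)|\le\delta_0$ and all $u\in U(t)$, the map $F=f(t,x,\cdot,u)$ and the set

$$Z=\{y:\ |y-y_0(t)|<\rho,\ g(t,x,y,u)=0\}$$

satisfy at least one of the conditions

&nbsp;&nbsp;(a) $\dim Z\le m-k$;

&nbsp;&nbsp;(b) $\operatorname{co}F(K)\subset F(Z\cap\operatorname{co}K)$ for every continuum $K\subset Z$.

Alternatively, it suffices to assume

&nbsp;&nbsp;(c) $k=1$ and $f$ is affine in $y$, in which case $\rho=\infty$.

The choice between (a) and (b) may depend on $(t,x,u)$. Condition (b) holds if $F$ is affine and $Z$ contains the convex hull of each of its components. It also holds whenever $F$ takes its values in a line.

Call $(y,u)$ *essential at $t$* if $u\in U(t)$, $|y-y_0(t)|<\rho$, and $y$ is an essential zero of $g(t,x_0(t),\cdot,u)$. By (H3), the pair $(y_0(t),u_0(t))$ is essential at a.e. $t$.

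**Theorem 2** *(Maximum principle). Assume* (H1)–(H4)*. Put $T_0^*=\{a\}$ and $T_i^*=\{t\in T_i:J^i(w_0;t)=0\}$ for $i\ge1$. There are finite nonnegative measures $\psi^i$ on $T_i^*$ and a vector $\nu\in\mathbb R^q$, not all zero, a function $p$ of bounded variation, and $\mu\in L^1([a,b];\mathbb R^k)$ with the following properties. If*

$$\Psi^i(t)=\psi^i([a,t]),\qquad H=p(t)f+\sum_{i=0}^M\Psi^i(t)L^i+\mu(t)g,$$

*then*

$$p(t)=\nu e_{x_b}+\sum_i\int h^i_{x_b}\,d\psi^i+\sum_i\int_{[t,b]}h^i_{x_t}\,d\psi^i+\int_t^bH_x[r]\,dr,\tag{7}$$

$$p(a)+\nu e_\zeta+\sum_i\int h^i_\zeta\,d\psi^i=0,\qquad H_y[t]=0\quad\text{a.e.},\tag{8}$$

*where the derivatives are evaluated along $w_0$. Moreover, for a.e. $t$,*

$$H(t,x_0(t),y,u)\ge H[t]\quad\text{for every }(y,u)\text{ essential at }t.\tag{9}$$

The maximum principles for mixed equalities known to us use continuous differentiability, as in [7], or Lipschitz data with regularity or calmness conditions, as in [5,6,16]. The nonsmooth versions involve generalized gradients, which can be larger than the derivative when differentiability is not strict. Differentiability along the trajectory alone is treated in [2] without pointwise constraints and in [20] with state inequalities.

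Theorem 2 makes no Lipschitz assumption and gives the classical costate equation. Hypothesis (H4) is what remains of strictness. Indeed, suppose that $g$ is strictly differentiable along $w_0$, uniformly in $t$. For $u=u_0(t)$ and small $\delta_0,\rho$, the projection $I-Rg_y$ onto $\ker g_y[t]$ is then bi-Lipschitz on $Z$, so (a) holds.

The proof has two parts. Part I obtains the multipliers by separation, and Part II derives (7)–(9). The construction of admissible processes is isolated in Theorem 3, which is proved in Section 3.

A *variation* consists of:

- a vector $\zeta\in\mathbb R^n$;
- a bounded measurable function $\eta$ with $g_y[t]\eta(t)=0$;
- finitely many numbers $c_j\ge0$ and measurable pairs $(y_j(t),u_j(t))$, $j\ge1$, essential at a.e. $t$, such that the functions $\Delta_j\phi(t)=\phi(t,x_0(t),y_j(t),u_j(t))-\phi[t]$ are bounded for $\phi=f,L^i$.

For $\phi=f,L^i$, write

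$$A_\phi=\phi_x-\phi_yRg_x,\qquad b_\phi=\phi_y\eta+\sum_jc_j\Delta_j\phi.$$

Let $\xi'=A_f\xi+b_f$ with $\xi(a)=\zeta$, and set

$$X^i(t)=\int_t^b(A_{L^i}\xi+b_{L^i})\,dr+h^i_\zeta[t]\zeta+h^i_{x_t}[t]\xi(t)+h^i_{x_b}[t]\xi(b),$$

$$Y=e_\zeta\zeta+e_{x_b}\xi(b).$$

The variation is *descending* if $X^i<0$ on $T_i^*$ for $i=0,\dots,M$.

**Theorem 3.** *Under* (H1)–(H4)*, there is no finite family of descending variations whose vectors $Y$ contain $0$ in the interior of their convex hull.*

**Proof of Theorem 2** *(Part I: Separation).* The pairs $(X,Y)$ arising from variations form a convex cone

$$\mathcal K\subset\prod_{i=0}^MC(T_i^*)\times\mathbb R^q,$$

where empty sets $T_i^*$ are omitted. We seek $(\psi,\nu)\ne0$ with $\psi^i\ge0$ and

$$\sum_i\int X^i\,d\psi^i+\nu Y\ge0\quad\text{on }\mathcal K.\tag{10}$$

If the projection of $\mathcal K$ to $\mathbb R^q$ is a proper cone, take $\psi=0$ and let $\nu$ support that cone.

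Otherwise, choose variations whose vectors $Y$ are the positive and negative coordinate vectors. No descending variation has $Y=0$, since adding small multiples of the chosen variations to it would contradict Theorem 3. Let $\mathcal P$ be the open cone of tuples of strictly positive functions. Then the convex set $\mathcal K+(\mathcal P\times\{0\})$ does not contain $0$.

This set has nonempty interior, because the chosen variations produce every $Y$ with $\|X\|\le C|Y|$. Hence some nonzero continuous linear functional is nonnegative on it. By the Riesz representation theorem, this functional has the required form. $\square$

**Proof of Theorem 2** *(Part II: The Hamiltonian conditions).* Let $p$ solve the linear integral equation obtained from (7) by replacing $H_x$ with $pA_f+\sum_i\Psi^iA_{L^i}$. Put

$$\mu=-\Big(pf_y+\sum_i\Psi^iL^i_y\Big)R.$$

Then (7) holds, and $H_y[t]=(pf_y+\sum_i\Psi^iL^i_y)(I-Rg_y)$. Fubini's theorem and the equation for $\xi$ turn (10) into

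$$\Big(p(a)+\nu e_\zeta+\sum_i\int h^i_\zeta\,d\psi^i\Big)\zeta+\int_a^b\Big(pb_f+\sum_i\Psi^ib_{L^i}\Big)dt\ge0.\tag{11}$$

Take $\zeta$ arbitrary and $\eta=(I-Rg_y)\tilde\eta$, where $\tilde\eta$ is any bounded measurable function. This gives (8).

In the definition of an essential zero, excision allows us to use only finite unions $N$ of balls with rational centers and radii. For each such $N$, the maps essential on $N$ form an open subset of $C(\overline N;\mathbb R^k)$. Thus the set of $(t,y,u)$ with $(y,u)$ essential at $t$ is Lebesgue $\times$ Borel measurable.

Suppose that (9) fails on a set of positive measure. The measurable projection and selection theorems (see [21, Chapter 2]) give a measurable essential pair violating it there. Restrict this pair to a set of positive measure on which its increments $\Delta\phi$ are bounded, and use $(y_0,u_0)$ elsewhere. Since $g$ vanishes at essential pairs, the resulting variation contradicts (11). $\square$

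The following special case removes continuity of the derivatives from the classical regularity assumption.

**Corollary 4.** *Assume* (H1)–(H3)*. Suppose that, for a.e. $t$, all $|x-x_0(t)|\le\delta_0$ and all $u\in U(t)$, the map $g(t,x,\cdot,u)$ is differentiable with rank $k$ at each of its zeros. Then the conclusions of Theorem 2 hold, with* (9) *valid for every $(y,u)$ such that $u\in U(t)$ and $g(t,x_0(t),y,u)=0$.*

**Proof.** All zeros are essential, so it suffices to verify (H4)(a) with $\rho=\infty$. For $y\in Z$, some coordinate projection $P:\mathbb R^m\to\mathbb R^{m-k}$ is injective on the kernel of the derivative at $y$. Hence, for some integer $j$,

$$|y'-y|\le j|P(y'-y)|\quad\text{for all }y'\in Z\text{ with }|y'-y|<1/j.$$

For fixed $P$ and $j$, the points $y\in Z$ with this property form a closed set. Its compact subsets of diameter less than $1/j$ are embedded in $\mathbb R^{m-k}$ by $P$. A countable union of compact sets of dimension at most $m-k$ has dimension at most $m-k$ [14, Chapter III]. $\square$

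We now state the converse, which is proved in Section 4.

**Theorem 5.** *Let $\mathcal Z$ be a family of nonempty compact subsets of $\mathbb R^k$ containing all singletons.*

*(1) Let $F:\mathbb R^k\to\mathbb R^n$ be continuous. The following are equivalent.*

- *For every bounded continuous $\varphi:[0,1]\times\mathbb R^n\times\mathbb R^k\to\mathbb R^k$ whose fixed point sets $\{y:y=\varphi(t,x,y)\}$ belong to $\mathcal Z$, the system*
$$x'=F(y),\qquad y=\varphi(t,x,y),\qquad x(0)=0\tag{12}$$
*has a solution on $[0,1]$, with $x$ absolutely continuous and $y$ measurable.*
- *$\operatorname{co}F(K)\subset F(Z)$ for every $Z\in\mathcal Z$ and every continuum $K\subset Z$.*

*If the second condition fails, the first fails for some $\varphi$ of class $C^\infty$.*

*(2) Suppose also that $\mathcal Z$ is invariant under positive dilations. Consider the problems with $m=k$ that satisfy* (H1)–(H3) *and whose zero sets $\{y:g(t,x,y,u)=0\}$ all belong to $\mathcal Z$.*

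- *The conclusions of Theorem 2, with $\rho=\infty$, hold for all these problems if and only if every $Z\in\mathcal Z$ has dimension zero.*
- *They hold for all these problems with $f$ affine in $y$ if and only if every $Z\in\mathcal Z$ contains the convex hull of each of its components.*

*The counterexamples can be chosen with locally Lipschitz, everywhere differentiable data, and with no nontrivial multipliers satisfying* (7) *and* (8).

Take $Z$ to be a circular arc and append $m-k$ free controls that do not enter the data. It follows that, for all $m\ge k\ge2$, the bound in (H4)(a) cannot be raised to $m-k+1$, even for affine $f$. Thus, for dynamics affine in $y$, hypotheses (H1)–(H3) alone guarantee the maximum principle exactly when $k=1$. For $m>k$ we do not claim a complete classification of the permissible zero sets.

For $F(y)=y$, system (12) is the implicit equation $x'=\varphi(t,x,x')$. Existence is known for zero-dimensional fixed point sets [3] and for convex ones (see [9]). Ricceri [19] treats implicit equations through lower semicontinuity. Part (1) identifies the largest possible family: the compact sets that contain the convex hull of each of their components.

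## 3. Proofs of Theorems 1 and 3

We select successively smaller open sets on which $g$ is essential. Each selection is continuous for the metric on controls used in [17], namely the measure of the set on which two functions differ.

Essential components go back to Kinoshita [15], and essential fixed points are the tool of [3]. Continuous selection in $L^1$ originates in [1]. Related constructions for right-hand sides of mixed semicontinuity appear in [11,18].

We use Fryszkowski's theorem [10]. Let $E$ be a separable Banach space. A lower semicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1([a,b];E)$ has a continuous selection. Here a set is decomposable if it is closed under piecing together two of its elements on complementary measurable sets.

Let $\mathcal N$ be the countable family of finite unions of open balls with rational centers and radii whose closures lie in $B$. For $N\in\mathcal N$ and $j\ge1$, let $\mathcal O_j(N)$ consist of the pairs $(g,f)\in\mathcal C$ such that $g$ is essential on $N$ and

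$$\max_{v\in\operatorname{co}f(\overline N)}\ \min_{y\in\overline B}\big(|g(y)|+|f(y)-v|\big)<1/j.\tag{13}$$

This is an open subset of $\mathcal C$.

**Lemma 6** *(Refinement). Let $(g,f)$ be resolvable, and let $g$ be essential on an open set $O\subset B$. For every $j$ there is $N\in\mathcal N$ with $N\subset O$ and $(g,f)\in\mathcal O_j(N)$.*

**Proof.** Let $\pi$ be as in Definition 1, and let $Z_0$ be the zero set of $(g,\pi)$ in $\overline O$. If (2) holds, we first arrange that $\dim Z_0\le0$.

In a compact metric space $S$ of dimension at most $l$, two disjoint closed sets can be separated by a closed set $P$ of dimension at most $l-1$ [14]. Apply this to $S=Z\cap\overline O$ and its subsets $\{\pi_1\le-\varepsilon\}$ and $\{\pi_1\ge\varepsilon\}$. Define a function on $S$ to be zero on $P$ and equal to

$$\pm\Big(\min\{\varepsilon,\operatorname{dist}(y,P)\}+(|\pi_1(y)|-\varepsilon)_+\Big)$$

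on the two corresponding sides of $P$. It is continuous, its zero set is $P$, and it differs from $\pi_1$ by at most $2\varepsilon$. By Tietze's theorem it extends to $\overline O$ with the same bound.

Repeat this with $P$ in place of $S$ and with the next coordinate of $\pi$. After $m-k$ steps, $\dim Z_0\le0$. The degree is unchanged if $\varepsilon$ is small.

In either case (2) or (3), every continuum $K\subset Z_0$ now satisfies $\operatorname{co}f(K)\subset f(Z)$. In the first case this holds because $K$ is a point.

Cover $Z_0$ by finitely many rational balls of radius less than $r$, each meeting $Z_0$ and having closure in $O$. By excision and additivity, $(g,\pi)$ has nonzero degree on some component $N_r$ of their union. Along a sequence $r\to0$, the sets $\overline N_r$ converge in the Hausdorff metric to a continuum $K\subset Z_0$. Hence $\operatorname{co}f(\overline N_r)$ converges to a subset of $f(Z)$, and (13) holds for small $r$ in this sequence. $\square$

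**Proof of Theorem 1.** Let $\mathcal M$ be the space of measurable maps $N:[a,b]\to\mathcal N$, with the metric

$$d_{\mathcal M}(N,N')=\operatorname{meas}\{t:N(t)\ne N'(t)\}.$$

Identify $\mathcal N$ with the unit vectors of $\ell^1$. Then $\mathcal M$ is a closed subset of $L^1([a,b];\ell^1)$, on which the $L^1$ distance is $2d_{\mathcal M}$.

Put $N_0(w;t)=B$. We construct continuous maps $w\mapsto N_j(w;\cdot)\in\mathcal M$ by induction. Let $\mathcal F_j(w)$ be the set of $N\in\mathcal M$ such that, a.e.,

$$N(t)\subset N_{j-1}(w;t),\qquad(g_w(t,\cdot),f_w(t,\cdot))\in\mathcal O_j(N(t)).\tag{14}$$

By Lemma 6, a suitable member of $\mathcal N$ exists for a.e. $t$. Choosing the first one in an enumeration shows that $\mathcal F_j(w)$ is nonempty. It is also closed and decomposable.

To prove lower semicontinuity, let $N\in\mathcal F_j(w)$ and $w_i\to w$. The map $N$ takes countably many values, the sets $\mathcal O_j$ are open, and $N_{j-1}$ is continuous. Hence the set of times at which $N$ violates (14) for $w_i$ has measure tending to zero. Replacing $N$ on this set by any element of $\mathcal F_j(w_i)$ gives elements of $\mathcal F_j(w_i)$ converging to $N$. Fryszkowski's theorem now provides a continuous selection $N_j$ of $\mathcal F_j$.

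Define

$$C_j(w;t)=\operatorname{co}f_w\big(t,\overline{N_j(w;t)}\big),$$

$$\Gamma(w)=\{v\in L^1:\ v(t)\in C_j(w;t)\text{ a.e., for every }j\ge1\}.$$

The sets of measurable selections of $C_j(w;\cdot)$ are nonempty, convex, weakly compact and decreasing in $j$. Thus $\Gamma(w)$ is nonempty and convex.

Let $v\in\Gamma(w)$. By (13) and compactness of $\overline B$, for a.e. $t$ there is $y$ with $g_w(t,y)=0$ and $f_w(t,y)=v(t)$. Measurable selection gives (1).

Finally, let $w_i$ and $v_i$ be as in (4), and fix $j$. By continuity of $N_j$ and of $f_w$, the functions $\operatorname{dist}(v_i(t),C_j(w;t))$ tend to zero in measure. They are bounded by $2\beta$, so their integrals tend to zero. The functional $v\mapsto\int\operatorname{dist}(v(t),C_j(w;t))\,dt$ is convex and continuous, hence weakly lower semicontinuous. This proves (4). $\square$

We turn to Theorem 3. Fix a finite family of variations, and let $\Sigma$ be the simplex of their convex combinations. List together all the pairs $(y_j,u_j)$ that occur. The quantities $\zeta_\alpha$, $\eta_\alpha$, $c_{\alpha,j}$, $b_{\phi,\alpha}$, $\xi_\alpha$, $X^i_\alpha$ and $Y_\alpha$ then depend linearly on $\alpha\in\Sigma$. Put $\kappa=1+\max_\alpha\|\xi_\alpha\|_\infty$.

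A *window* is an injective affine map $W:\overline B\to\mathbb R^m$. Its domain is the unit ball of $\mathbb R^m$, except under (H4)(c), where it is $[-1,1]$. In that case Theorem 1 will be used with $m=k=1$.

**Lemma 7** *(Windows and spikes). There is a constant $C$ such that the following holds for every $\varepsilon\in(0,1)$ and all sufficiently small $\sigma>0$. To each $\alpha\in\Sigma$ and each continuous $x$ with $\|x-x_0\|_\infty\le\kappa\sigma$, one can assign a measurable control $u_\alpha(t)\in U(t)$ and measurable windows $W_{\alpha,x}(t)$ with these properties.*

*(i) The pairs $z\mapsto(g,f)(t,x(t),W_{\alpha,x}(t)z,u_\alpha(t))$ are resolvable a.e. They depend continuously on $(\alpha,x)$ in measure, and their second components have a common integrable bound.*

*(ii) If $y$ is measurable and $y(t)\in W_{\alpha,x}(t)\overline B$ a.e., then, for $\phi=f,L^i$ and all $t\le t'$,*

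$$\left|\int_t^{t'}\Big(\phi(r,x,y,u_\alpha)-\phi[r]-A_\phi(x-x_0)-\sigma b_{\phi,\alpha}\Big)dr\right|\le C\varepsilon\sigma.\tag{15}$$

**Proof.** We begin with the spike windows. Fix $j$. For a.e. $t$, there are a rational $\delta>0$ and a window $W_j(t)$ with rational coefficients and range in $\{|y-y_0(t)|<\rho\}$, such that for $|x-x_0(t)|\le\delta$:

- the map $g(t,x,W_j(t)(\cdot),u_j(t))$ is essential on an open subset of $B$;
- throughout the window, $\phi(t,x,y,u_j(t))$ differs from $\phi(t,x_0(t),y_j(t),u_j(t))$ by less than $\varepsilon$, for $\phi=f,L^i$.

Indeed, $y_j(t)$ is an essential zero, so continuity allows us to use a small ball containing it. Under (H4)(c), use instead a short segment near $y_j(t)$ at whose endpoints $g$ has opposite signs.

There are countably many choices, so they can be made measurably. One $\delta>0$ then works for every $j$ on measurable sets $S_j$ with $\operatorname{meas}([a,b]\setminus S_j)\le\varepsilon$.

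Next we construct the spike sets. Fix $\bar c>\max c_{\alpha,j}$ and divide $[a,b]$ into equal intervals. In each interval, reserve disjoint slots of relative length $\sigma\bar c$, one for each $j$. Let $E_j(\alpha)$ be the intersection of $S_j$ with the initial portions, of relative length $\sigma c_{\alpha,j}$, of the $j$th slots.

For fixed $\sigma$, take the partition so fine that

$$\left|\int_{E_j(\alpha)\cap[t,t']}\Delta_j\phi\,dr-\sigma c_{\alpha,j}\int_{S_j\cap[t,t']}\Delta_j\phi\,dr\right|\le\varepsilon\sigma\tag{16}$$

for all $\alpha,t,t'$. As in [17, Lemma 6], this follows by approximating $\mathbf 1_{S_j}\Delta_j\phi$ in $L^1$ by a continuous function. On $E_j(\alpha)$, put $u_\alpha=u_j$ and $W_{\alpha,x}=W_j$.

At all other times, put $u_\alpha=u_0$ and

$$W_{\alpha,x}(t)z=y_0-Rg_x(x-x_0)+\sigma\eta_\alpha+\varepsilon\sigma z.$$

Under (H4)(c), replace the last term by $\varepsilon\sigma Rz$. By (H2), the value of $g$ on this window is $\varepsilon\sigma g_yz+o(\sigma)$, uniformly in all variables.

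Let $\pi(z)=(I-Rg_y)z\in\ker g_y\cong\mathbb R^{m-k}$. Since $z=Rg_yz+\pi(z)$, the linear map $(g_y,\pi)$ has a uniformly bounded inverse. Hence $g$, composed with the window, is essential on $B$ for small $\sigma$. Under (H4)(c), the value of $g$ is $\varepsilon\sigma z+o(\sigma)$, and the same conclusion holds.

For small $\sigma$, hypothesis (H4) applies to all these windows. Condition (a) gives (2). Condition (b) gives (3), because the range of a window is convex. Under (c), continua in $[-1,1]$ are intervals and $f$ is affine, so (3) again holds.

If $\alpha_i\to\alpha$, the symmetric differences of $E_j(\alpha_i)$ and $E_j(\alpha)$ tend to zero in measure. Together with (H1), this gives the continuity in (i). The integrable bound follows from (H2) and the boundedness of $\Delta_jf$.

It remains to prove (15). Off the spike sets, (H2) gives

$$\phi(r,x,y,u_0)-\phi[r]=A_\phi(x-x_0)+\sigma\phi_y\eta_\alpha,$$

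up to an error with $L^1$ norm at most $C\varepsilon\sigma+o(\sigma)$. The spike sets have measure $O(\sigma)$, so the integral of the right-hand side over any part of them is $o(\sigma)$, uniformly.

On $E_j(\alpha)$, the increment of $\phi$ differs from $\Delta_j\phi$ by at most $\varepsilon$, which contributes $O(\varepsilon\sigma)$. Now use (16), the boundedness of $\Delta_j\phi$, and the bound on the measure of the complement of $S_j$. These give (15). $\square$

**Proof of Theorem 3.** Suppose that such a family exists, and use it in Lemma 7. The constants $C$ below do not depend on $\varepsilon$ or $\sigma$.

Since $0$ is interior to $\{Y_\alpha:\alpha\in\Sigma\}$, there are a closed ball $D\subset\mathbb R^q$ about $0$ and an affine map $\Lambda:D\to\Sigma$ with $Y_{\Lambda(z)}=z$. Let $\Pi$ be the radial retraction onto $D$.

Given $\alpha,x,y$ as in Lemma 7, put $v=f(t,x,y,u_\alpha)$ and solve

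$$\tilde x'=v+A_f(\tilde x-x),\qquad\tilde x(a)=x_0(a)+\sigma\zeta_\alpha.\tag{17}$$

The function $\theta=\tilde x-x_0-\sigma\xi_\alpha$ vanishes at $a$ and satisfies

$$\theta'=A_f\theta+\big(v-f[t]-A_f(x-x_0)-\sigma b_{f,\alpha}\big).$$

By (15) and Gronwall's inequality,

$$\|\tilde x-x_0-\sigma\xi_\alpha\|_\infty\le C\varepsilon\sigma.\tag{18}$$

For small $\varepsilon$, this implies $\|\tilde x-x_0\|_\infty\le\kappa\sigma$. Equation (17) then gives $|\tilde x'|\le\beta_1$ for an integrable function $\beta_1\ge|x_0'|$ independent of $\alpha,x,y$.

Let $\mathcal X$ be the set of absolutely continuous $x$ with $\|x-x_0\|_\infty\le\kappa\sigma$ and $|x'|\le\beta_1$ a.e. It is nonempty, convex and compact in the uniform norm. By Lemma 7(i), Theorem 1 applies on $\mathcal W=\Sigma\times\mathcal X$ and gives sets $\Gamma(\alpha,x)$.

Assign to $(\alpha,x)$ all pairs $(\tilde\alpha,\tilde x)$ such that $\tilde x$ solves (17) for some $v\in\Gamma(\alpha,x)$ and

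$$\tilde\alpha=\Lambda\Pi\big(Y_\alpha-\sigma^{-1}e(x(a),x(b))\big).\tag{19}$$

This is a self-map of $\mathcal W$ with nonempty convex values. Its graph is closed. Indeed, any sequence of the functions $v$ has a weakly convergent subsequence, so we can use (4) and pass to the limit in the integral form of (17).

Let $(\alpha,x)$ be a fixed point. Then $x'\in\Gamma(\alpha,x)$, so there is a process $w=(x,y,u_\alpha)$ satisfying (6), with $y$ in the windows. By (18) and differentiability of $e$,

$$\big|Y_\alpha-\sigma^{-1}e(x(a),x(b))\big|\le C\varepsilon$$

for small $\sigma$. If $\varepsilon$ is small, the retraction in (19) has no effect. Since $\tilde\alpha=\alpha$ and $Y_{\Lambda(z)}=z$, we obtain $e(x(a),x(b))=0$.

Finally, (15), (18) and (H2) give

$$\big|J^i(w;t)-J^i(w_0;t)-\sigma X^i_\alpha(t)\big|\le C\varepsilon\sigma.$$

There is $c>0$ such that $X^i_\alpha\le-c$ on a neighborhood of $T_i^*$, for all $i$ and $\alpha$. On the rest of $T_i$, for $i\ge1$, the function $J^i(w_0;\cdot)$ is bounded above by a negative constant.

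Choose $\varepsilon$ with $C\varepsilon<c$, and then choose $\sigma$ small. The process $w$ satisfies (5) and has smaller cost than $w_0$. Since $\|x-x_0\|_\infty\le\kappa\sigma$, this contradicts optimality. $\square$

## 4. Proof of Theorem 5

Bressan [4] found an obstruction to the differentiable maximum principle that comes from a nonconvex terminal set. The obstruction below occurs with a free terminal point. It uses rapid loops with a prescribed mean, as in convex integration [12], to confine the state to a curve that it cannot follow.

**Lemma 8** *(Construction of a trap). Let $Z\subset\mathbb R^k$ be compact, let $K\subset Z$ be a continuum, and let $F:\mathbb R^k\to\mathbb R^n$ be continuous. Suppose that $\operatorname{co}F(K)\not\subset F(Z)$. Then there is a $C^\infty$ map $\varphi$, constant outside a compact set, such that each fixed point set is a singleton or $Z$, and* (12) *has no solution on any interval $[0,\tau]$.*

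**Proof.** Choose $v_0\in\operatorname{co}F(K)\setminus F(Z)$. Replacing $x$ by $x-tv_0$ and $F$ by $F-v_0$, we may assume that $v_0=0$.

Let $K_j$ be the open $1/j$-neighborhood of $K$, which is connected, and put $r_j=4^{-j}$. Write $0$ as a convex combination of values of $F$ on $K$. Take a smooth loop in $K_j$ that rests at the corresponding points for nearly the prescribed fractions of its period. The mean of $F$ along this loop can be made smaller than $r_j/2$ in norm. Traversing the loop rapidly gives a smooth path $\gamma_j:[0,1]\to K_j$ with

$$\left|\int_t^{t'}F(\gamma_j(s))\,ds\right|<r_j\qquad(0\le t\le t'\le1).\tag{20}$$

Any two paths in a connected open set are homotopic if their endpoints are allowed to move. Hence there is a smooth map $\gamma:[0,1]\times(0,\infty)\to K_1$ such that:

- $\gamma(t,r)=\gamma_j(t)$ for $r_j\le r\le2r_j$;
- $\gamma(t,r)\in K_j$ for $r\le2r_j$;
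- $\gamma(t,r)$ is a constant $y_*$ for $r\ge1$.

We next realize $\gamma$ as a zero set. Choose a smooth function $\chi$, supported in the unit ball of $\mathbb R^k$, with $\chi(0)=1$. For fixed $t$, consider

$$\frac{dz}{dr}=\partial_r\gamma(t,r)\,\chi\Big(\frac{z-\gamma(t,r)}r\Big),\qquad r>0.\tag{21}$$

Let $G(t,r,y)=z(1)-y_*$, where $z$ is the solution with $z(r)=y$. Since $\gamma(t,\cdot)$ solves (21), uniqueness shows that $G(t,r,y)=0$ exactly when $y=\gamma(t,r)$.

Near any point $y\notin K$, the vector field in (21) vanishes for all sufficiently small $r$, uniformly in $t$. There $G$ is independent of small $r$ and does not vanish. Consequently, $G(t,|x|,y)$ extends smoothly, without zeros, across $\{x=0,\ y\notin K\}$. It equals $y-y_*$ outside a bounded set.

There is a function $\lambda(x,y)\ge0$, vanishing exactly on $\{0\}\times Z$ and equal to $1$ outside a compact set, such that $\lambda G$, extended by zero, is $C^\infty$. To obtain it, start with a smooth nonnegative cutoff that is zero near $\{0\}\times Z$ and is $1$ outside a ball. Take nonnegative bump functions $\lambda_i$, with uniformly bounded compact supports disjoint from $\{0\}\times Z$, whose positivity sets cover the rest of that closed ball. Add $\sum_ic_i\lambda_i$ to the cutoff, where $c_i>0$ is so small that

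$$\|c_i\lambda_i\|_\infty+\|c_i\lambda_iG\|_{C^i}\le2^{-i}.$$

Put $\varphi=y-\lambda G$. This map equals $y_*$ outside a compact set. Its fixed point set is $\{\gamma(t,|x|)\}$ if $x\ne0$, and is $Z$ if $x=0$.

A solution of (12) that leaves the origin must cross one of the annuli $r_j\le|x|\le2r_j$. During a crossing its displacement is at least $r_j$, contrary to (20). A solution that remains at the origin requires $0\in F(Z)$, which is also impossible. $\square$

**Proof of Theorem 5.** (1) Lemma 8 proves necessity and the assertion about smoothness.

For sufficiency, choose $c>\sup|\varphi|$. Let $\mathcal W$ be the set of curves $x$ with $x(0)=0$ and Lipschitz constant at most $\max_{|y|\le c}|F(y)|$. For $z\in\overline B$, put

$$g_x(t,z)=cz-\varphi(t,x(t),cz),\qquad f_x(t,z)=F(cz),$$

where the subscript is the parameter of Theorem 1. The first map has degree one on $B$, and (3) holds by hypothesis. Theorem 1 and the Kakutani–Fan theorem give a fixed point of

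$$x\mapsto\Big\{\int_0^{\,\cdot}v\,dt:\ v\in\Gamma(x)\Big\}.$$

This fixed point solves (12).

(2) In both assertions, sufficiency follows from Theorem 2. For necessity, we choose $F$, $Z$ and $K$ to which Lemma 8 applies.

If some $Z\in\mathcal Z$ has a component $K$ with $\operatorname{co}K\not\subset Z$, take $F(y)=y$. This will prove the second assertion.

For the first, suppose that some $Z\in\mathcal Z$ has positive dimension. It then contains a continuum $K$ with more than one point. Take $F$ smooth and compactly supported, with $F(y)=(y,|y|^2)$ on $Z$. The midpoint of two distinct points of $F(K)$ does not belong to $F(Z)$.

Let $\varphi$ be given by Lemma 8. On $[0,1]$, take the state $(s,x)$ with $s$ real, and minimize $s(0)$ subject to $x(0)=0$ and

$$s'=0,\qquad x'=s^2F(y/s^2),\qquad g=y-s^2\varphi(t,x/s^2,y/s^2)=0.$$

The formulas are extended continuously to $s=0$. When $F(y)=y$, the dynamics are linear.

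We have $g=y+O(s^2)$ uniformly, and $s^2F(y/s^2)$ is either $y$ or $O(s^2)$. Thus the data are differentiable at $s=0$, and they are smooth elsewhere. Since $\varphi$ is constant outside a compact set, differentiation shows that their first derivatives are bounded for bounded $s$. Hence the data are locally Lipschitz. Along the zero process, (H1)–(H3) hold with $g_y=I$. Every zero set is a singleton or a dilate of $Z$, and so belongs to $\mathcal Z$.

If $s\ne0$, an admissible process would give a solution $(x/s^2,y/s^2)$ of (12). If $s=0$, the constraints force $y=0$ and $x=0$. Therefore the zero process is the only admissible one, and it is optimal.

Along this process, the derivatives of $f$ and $g$ with respect to the state vanish. The cost and the endpoint constraint involve only the initial state. Thus (7) gives $p=0$. The first equation in (8) then gives $\psi^0=0$ and $\nu=0$, so no nontrivial multipliers exist. $\square$

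**Remark.** If $\varphi$ has Euclidean Lipschitz constant at most $1$ in $y$, its fixed point sets are convex, so Theorem 5(1) gives a solution of $x'=\varphi(t,x,x')$. This constant is sharp in the plane. Let

$$P(s)=\big(s,\varepsilon(s^2-\tfrac12)\big),\qquad\lambda(x)=\min\{1,|x|\},$$

and let $\hat y_1$ be the point of $[-1,1]$ nearest to $y_1$. Put

$$\varphi(t,x,y)=P\Big((1-\lambda(x))\hat y_1+\lambda(x)\sin\big(t\,\Omega(|x|)\big)\Big),$$

with the second term interpreted as zero at $x=0$. Here $\Omega$ is continuous on $(0,\infty)$ and equal to a sufficiently large constant on each interval $[r_j,2r_j]$.

The map $\varphi$ is bounded and continuous, with Lipschitz constant at most $\sqrt{1+4\varepsilon^2}$ in $y$. For $x\ne0$, its only fixed point is $P(\sin(t\,\Omega(|x|)))$. The loop $P(\sin t)$ has mean zero, whereas $P$ never vanishes. The last paragraph of the proof of Lemma 8 therefore shows that no solution starts from the origin at time $0$.
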